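# A Short Proof of the Optimality and Complexity of Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Branches is an AO\*-type algorithm for learning sparse Decision Trees (DTs), due to Chaouki, Read and Bifet. It comes with an optimality theorem and a bound on the number of branches it evaluates. We derive both from one inequality between the numbers that the algorithm stores. Summing this inequality over a tree proves optimality, with no optimal value function, Bellman optimality equation or admissibility lemma. The complexity bound follows in a few lines when the stored numbers are up to date, as the original analysis assumes. Branches does not keep them up to date, and a short count shows that the bound holds nonetheless. We also correct a misprinted constant that makes the published bound false for more than two classes.

## 1. Introduction

A DT can be inspected by hand only when it is small. It is therefore natural to maximise its accuracy minus a penalty for each split. Finding optimal DTs is NP-hard (Hyafil & Rivest, 1976), and exact methods rely on bounds to avoid most of the search space (Hu et al., 2019; Lin et al., 2020).

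Chaouki et al. (2025) treat the problem as an AND/OR graph search and solve it with Branches. Their algorithm has since been extended to trees that defer to a black box (Schwartz et al., 2026), and has influenced other search methods (Upadhya & Cohen, 2026; van der Linden et al., 2026). Their proof of optimality involves five auxiliary results, four inductions and an exchange argument between policies. Their complexity bound needs a further lemma and an intermediate theorem.

We give a shorter analysis. Once rewards are rewritten as costs, the heuristic of Branches simply assigns to each action its immediate cost. The search then repeats one kind of assignment, and this assignment preserves one inequality (Proposition 4.1). Optimality follows by a telescoping sum (Theorem 4.2). The complexity bound (Theorem 4.3) follows from the same proposition, independently of optimality. Our proof also covers out-of-date estimates, for which the depth limit used in the original proof fails. No outside result is used.

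## 2. Related Work

We review the existing arguments for the two guarantees and identify what we borrow.

**Optimality:** AO\* goes back to Martelli & Montanari (1978) and Nilsson (1980). Its usual analysis characterises the optimal value of every subproblem, shows that the estimates remain admissible bounds on these values, and shows that they are exact at solved nodes. Chaouki et al. (2025) broadly follow this plan. Upadhya & Cohen (2026), who write the heuristic in cost form as we do, prove that their graph is valid and their estimates admissible, then invoke the correctness of AO\*. For Bayesian trees, Sullivan et al. (2024) prove a correspondence with solution graphs, the consistency of a heuristic, and the correctness of their search. Van der Linden et al. (2026) prove completeness and safe pruning for a family of search strategies, given valid bounds.

**Complexity:** Hu et al. (2019, Theorem C.1 and Corollary C.2) use the penalty to limit the size of an optimal DT. Chaouki et al. (2025) apply this principle to the depth of the expanded branches, then count the branches up to that depth.

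**Earlier proofs vs ours:** Both ingredients of our optimality proof are classical. Updates preserve the monotonicity of a value function, a fact used for example by Bonet & Geffner (2005; 2006). Summing local inequalities over a solution is the standard use of a consistent heuristic (Hart et al., 1968), and amounts to weak duality for dynamic programs on hypergraphs (Martin et al., 1990). The simplification comes from applying both directly to the stored action costs. The heuristic then needs no separate proof, unexpanded branches need no separate case, and optimal values of subproblems never appear. To our knowledge, the count that handles out-of-date estimates is new.

## 3. Problem Formulation

The setting is that of Chaouki et al. (2025). A nonempty dataset has $q\ge2$ categorical features and $K\ge2$ classes. Feature $i$ has $C_i\ge2$ categories, and $0<\lambda<1$ is the penalty per split.

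### 3.1. Branches

A *branch* $l$ fixes the values of some features. Its *depth* $|l|$ is the number of these features, and the *root* $\Omega$ fixes none. If $l$ leaves feature $i$ free, $\mathrm{Ch}(l,i)$ denotes the $C_i$ *children* obtained by fixing it. The order in which features are fixed is irrelevant, so a branch of depth $h$ has $h$ parents.

Let $p(l)$ be the fraction of the dataset that lies in $l$. Let $\mathcal H(l)$ be the fraction that lies in $l$ and belongs to the majority class of $l$. Since $\mathcal H(l)\ge p(l)/K$, the *error* $e(l)=p(l)-\mathcal H(l)$ satisfies

$$0\le e(l)\le\frac{K-1}{K}\,p(l).\tag{1}$$

### 3.2. Policies and DTs

The *actions* at $l$ are the *splits*, one for each free feature, and the *terminal action* $\bar a$. We put $\mathrm{Ch}(l,\bar a)=\emptyset$. A *policy* $\pi$ chooses an action at every branch. Its DT $T^\pi$ is grown from $\Omega$ by giving each node $l$ the children $\mathrm{Ch}(l,\pi(l))$. This tree has depth at most $q$, and its leaves partition the dataset. Every DT arises in this way.

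A split earns the reward $-\lambda$, and the terminal action at $l$ earns $\mathcal H(l)$. The *value* $\mathcal V^\pi(\Omega)$ is the total reward over the nodes of $T^\pi$. It is thus the accuracy of $T^\pi$ minus $\lambda$ times its number of splits.

We use instead the nonnegative *costs*

$$c(l,\bar a)=e(l),\qquad c(l,i)=\lambda\quad\text{for a split }i.$$

The fractions $p(l)$ sum to $1$ over the leaves, so

$$\mathcal V^\pi(\Omega)=1-\sum_{l\in T^\pi}c(l,\pi(l)).\tag{2}$$

Here and below, $l\in T^\pi$ ranges over all nodes, including the internal ones.

## 4. The Algorithm: Branches

### 4.1. Heuristic estimates $U(l)$ and $W(l,a)$

Branches maintains reward estimates $\mathcal Q(l,a)$ and $\mathcal V(l)=\max_a\mathcal Q(l,a)$. We describe it in the variables

$$W(l,a)=p(l)-\mathcal Q(l,a),\qquad U(l)=p(l)-\mathcal V(l)=\min_aW(l,a).$$

The initial value of $\mathcal V(l)$, called the Purification Bound, is $\max\{\mathcal H(l),\,p(l)-\lambda\}$ if $|l|<q$ and $\mathcal H(l)$ otherwise. Both cases amount to starting from

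$$W(l,a)=c(l,a).$$

We regard every branch as initialised in this way from the outset, although the algorithm computes these numbers only when it needs them.

The algorithm revises a split by assigning $\mathcal Q(l,a)\gets-\lambda+\sum_{l'\in\mathrm{Ch}(l,a)}\mathcal V(l')$. As the children partition $l$, this reads

$$W(l,a)\gets c(l,a)+\sum_{l'\in\mathrm{Ch}(l,a)}U(l').$$

We call this assignment a *refresh*. Estimates change in no other way.

The *selection policy* $\tilde\pi(l)$ is an action minimising $W(l,\cdot)$. Ties favour $\bar a$ and are otherwise arbitrary. A branch is labelled SOLVED when its selected action is *closed*, in the following sense:

- The terminal action is always closed.
- A split becomes closed when it is refreshed while all its children are SOLVED.

In the implementation of Chaouki et al. (2025, Appendix D), a closed split is one whose stored list of UNSOLVED children is empty.

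To *update* an UNSOLVED branch is to refresh one or more of its splits, choose $\tilde\pi(l)$ again, and apply the labelling rule. A SOLVED branch is never changed.

**Proposition 4.1 (Invariant).** *No estimate $W(l,a)$ or $U(l)$ ever decreases. At all times, for every branch $l$ and action $a$,*

$$W(l,a)\le c(l,a)+\sum_{l'\in\mathrm{Ch}(l,a)}U(l'),\tag{3}$$

*with equality if the action is closed.*

In words, a stored estimate may lag behind those of the children, but it never runs ahead of them. The proofs of this proposition and of the two theorems are in Appendix B.

### 4.2. The Search strategy

The algorithm *evaluates* a branch by computing $\mathcal H(l)$. It keeps the result in a memo, so no branch is evaluated twice. After evaluating $\Omega$, it repeats three steps while $\Omega$ is UNSOLVED.

**Selection:** Start at $\Omega$. While the current branch $l$ has already been expanded, record the split $\tilde\pi(l)$ and move to any UNSOLVED child in $\mathrm{Ch}(l,\tilde\pi(l))$. If there is no such child, go directly to Backpropagation.

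**Expansion:** Evaluate all children of the current branch that are not in the memo. Update the current branch, refreshing all its splits.

**Backpropagation:** From the bottom up, update each branch at which a split was recorded, refreshing at least that split.

We also allow finitely many further updates of expanded UNSOLVED branches after each iteration. The results therefore cover the additional refreshes of the implementation, as well as propagation to all ancestors.

**Theorem 4.2 (Optimality).** *Branches terminates, and its final selection policy satisfies*

$$\mathcal V^{\tilde\pi}(\Omega)=\max_\pi\mathcal V^\pi(\Omega).$$

The idea is that (3), summed over any DT, bounds the cost of that DT below by $U(\Omega)$. For the returned DT, the bound is an equality.

Let $\Gamma$ be the number of evaluations made in Expansion steps. As in the original count, this omits the initial evaluation of the root.

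**Theorem 4.3 (Complexity).** *If every feature has at most $C\ge2$ categories, then*

$$\Gamma\le\sum_{h=0}^{\kappa}(q-h)\,C^{h+1}\binom qh,\qquad\kappa=\min\left\{\left\lfloor\frac{K-1}{K\lambda}\right\rfloor-1,\ q\right\}.$$

The statement in Chaouki et al. (2025) has $1/(K\lambda)$ inside the floor, whereas their proof arrives at $(K-1)/(K\lambda)$. The two agree for $K=2$. Section 5 shows that the printed version fails for $K=3$.

**Remark (up-to-date estimates):** The original proof expresses $\mathcal V(\Omega)$ through the current estimates at the tips of the selected tree. This presumes equality in (3) for the selected splits. Under that assumption, the whole proof of Theorem 4.3 is as follows.

Let $\Omega=l_0,\dots,l_d$ be the path to a branch about to be expanded. Then $U(l_j)\ge\lambda+U(l_{j+1})$ for $j<d$, and $U(l_d)=\lambda$. Hence

$$(d+1)\lambda\le U(\Omega)\le e(\Omega)\le\frac{K-1}{K},$$

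so $d\le\kappa$. There are at most $C^h\binom qh$ branches of depth $h$, and expanding one takes at most $(q-h)C$ evaluations. This gives the bound.

The proof of Theorem 4.2 shows that $U(\Omega)\le1-\max_\pi\mathcal V^\pi(\Omega)$ at all times. Using this quantity in place of $(K-1)/K$ recovers, under the same assumption, the problem-dependent bound of Chaouki et al. (2025, Appendix G).

Branches, however, backpropagates only along the selected path. The other parents of a branch can fall out of date, and expansions deeper than $\kappa$ do occur. The proof in Appendix B shows that the savings from the memo pay for them.

## 5. Examples

**The printed constant:** Take $q=C=2$, $K=3$ and $\lambda=1/4$. The dataset consists of $(1,1)$, $(1,2)$ and $(2,1)$, in three different classes. The printed formula gives $\kappa=0$ and a bound of $4$ evaluations.

Expanding the root already takes $4$ evaluations. Each split has one pure child and one UNSOLVED child of error $1/3$. Both splits therefore have $W=1/2<2/3=e(\Omega)$, and the root remains UNSOLVED. A second expansion follows, so $\Gamma\ge6$.

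**An expansion deeper than $\kappa$:** Take $q=4$, $C=K=2$ and $\lambda=1/7$, so that $\kappa=2$. The dataset consists of two examples with identical features and different classes. Empty branches are SOLVED with $U=0$. Every nonempty branch has error $3.5\lambda$, and we name it by the set of features it fixes. Break ties towards the smallest feature.

The first eight iterations expand

$$\emptyset,\ \{1\},\ \{2\},\ \{3\},\ \{4\},\ \{1,2\},\ \{1,3\},\ \{1,4\}.$$

The splits of the root now have estimates $4\lambda,3\lambda,3\lambda,3\lambda$. Branch $\{2\}$ still stores $W(\{2\},1)=2\lambda$, although a refresh would give $3\lambda$. The ninth iteration thus follows

$$\emptyset\to\{2\}\to\{1,2\}\to\{1,2,3\}$$

and expands a branch of depth $3$. The depth limit in the original proof therefore does not hold for backpropagation along the selected path alone.

## 6. Conclusion and Future Work

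One invariant yields both guarantees of Branches, for any choice of UNSOLVED child and any tie-breaking between splits. Optimality is a telescoping sum. The complexity bound, with its constant corrected, holds even when estimates are out of date.

We obtain the auxiliary problem-dependent bound only for up-to-date estimates, which is also the case covered by its original proof. We leave open whether it holds without that assumption.

## References

Bonet, B. and Geffner, H. An algorithm better than AO\*? *AAAI*, 2005.

Bonet, B. and Geffner, H. Learning depth-first search: A unified approach to heuristic search in deterministic and non-deterministic settings, and its application to MDPs. *ICAPS*, 2006.

Chaouki, A., Read, J., and Bifet, A. Branches: Efficiently seeking optimal sparse decision trees via AO\*. *ICML*, PMLR 267:7430–7484, 2025. arXiv:2406.02175.

Hart, P. E., Nilsson, N. J., and Raphael, B. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.

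Hu, X., Rudin, C., and Seltzer, M. Optimal sparse decision trees. *NeurIPS*, 2019. arXiv:1904.12847.

Hyafil, L. and Rivest, R. L. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.

Lin, J., Zhong, C., Hu, D., Rudin, C., and Seltzer, M. Generalized and scalable optimal sparse decision trees. *ICML*, 2020. arXiv:2006.08690.

Martelli, A. and Montanari, U. Optimizing decision trees through heuristically guided search. *Communications of the ACM*, 21(12):1025–1039, 1978.

Martin, R. K., Rardin, R. L., and Campbell, B. A. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

Nilsson, N. J. *Principles of Artificial Intelligence*. Tioga, 1980.

Schwartz, L., Berton, F., and van Erven, T. Partially interpretable decision trees. arXiv:2611.06428, 2026.

Sullivan, C., Tiwari, M., and Thrun, S. MAPTree: Beating "optimal" decision trees with Bayesian decision trees. *AAAI*, 2024. arXiv:2309.15312.

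Upadhya, N. and Cohen, E. Literati: Towards anytime optimal shape generalized trees via AO\*. arXiv:2609.09299, 2026.

van der Linden, J. G. M., van den Bos, M., and Demirović, E. Search strategies for optimal classification and regression trees. arXiv:2607.28170, 2026.

## A. Notation

| Symbol | Meaning |
|---|---|
| $\mathrm{Ch}(l,a)$ | Children of $l$ under action $a$, empty for $\bar a$ |
| $p(l)$ | Fraction of the dataset in $l$ |
| $e(l)$ | Fraction of the dataset in $l$ and outside its majority class |
| $c(l,a)$ | Immediate cost: $e(l)$ for $\bar a$, and $\lambda$ for a split |
| $W(l,a)$ | Stored cost estimate, initially $c(l,a)$ |
| $U(l)$, $\tilde\pi(l)$ | Minimum of $W(l,\cdot)$, and the selected minimiser |
| $T^\pi$, $\mathcal V^\pi(\Omega)$ | DT and value of policy $\pi$ |

## B. Proofs

**Proof of Proposition 4.1 (Invariant).** Initially $W=c\ge0$, so (3) holds. If (3) holds before a refresh, the refresh raises one left-hand side to its right-hand side. No estimate decreases, so no right-hand side decreases, and (3) still holds.

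For $\bar a$, equality always holds. For a split, it holds after the refresh that closes it, and persists because SOLVED children never change. ∎

**Proof of Theorem 4.2 (Optimality).** Each iteration expands a new branch or closes a split that was not yet closed. There are finitely many of both, so the algorithm terminates.

Let $\pi$ be any policy. Since $U(l)\le W(l,\pi(l))$, inequality (3) gives

$$U(l)-\sum_{l'\in\mathrm{Ch}(l,\pi(l))}U(l')\le c(l,\pi(l)).\tag{4}$$

Sum over $l\in T^\pi$. Every node except $\Omega$ occurs exactly once as a child, so the left-hand side telescopes. By (2),

$$U(\Omega)\le1-\mathcal V^\pi(\Omega).$$

At termination $\Omega$ is SOLVED. The selected action of a SOLVED branch is closed, and its children are SOLVED. For $\pi=\tilde\pi$, inequality (4) is therefore an equality at every node of $T^{\tilde\pi}$. Hence

$$\mathcal V^{\tilde\pi}(\Omega)=1-U(\Omega)\ge\mathcal V^\pi(\Omega).\qquad∎$$

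**Proof of Theorem 4.3 (Complexity).** Put

$$B_h=(q-h)\,C^{h+1}\binom qh,\qquad m=\left\lfloor\frac{K-1}{K\lambda}\right\rfloor+1,$$

so that $m\lambda>(K-1)/K$. If $m=1$, then $e(\Omega)<\lambda$, the root is SOLVED at the outset, and $\Gamma=0$. Assume $m\ge2$.

No branch is evaluated twice. The expansions at depth $h$ therefore make in total at most

$$C^{h+1}\binom q{h+1}=\frac{B_h}{h+1}\tag{5}$$

evaluations. It remains to count the expansions deeper than $\kappa$. There are none if $\kappa=q$, so assume $\kappa=m-2$.

Call a branch $l$ of depth $h\le\kappa$ *costly* when $U(l)\ge(m-h)\lambda$. By $U(l)\le e(l)$ and (1), a costly branch satisfies

$$p(l)>\frac{m-h}{m}\ge\frac{2}{h+2}.\tag{6}$$

In particular, the root is never costly.

*Charging the deep expansions.* Suppose Selection follows $l_0,\dots,l_d$ to an expansion at depth $d>\kappa$. The branch $l_{\kappa+1}$ is UNSOLVED, so its estimate started at $\lambda$ and has never been smaller. The split leading to it was refreshed when $l_\kappa$ was expanded. Thus $U(l_\kappa)\ge2\lambda$, and $l_\kappa$ is costly.

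Let $l_h$ be the first costly branch on the path, so $1\le h\le\kappa$. Charge the expansion to the pair $(l_{h-1},l_h)$. Backpropagation refreshes the split $a$ joining them, after which

$$W(l_{h-1},a)\ge\lambda+(m-h)\lambda.$$

Whenever Selection takes this split again, $U(l_{h-1})=W(l_{h-1},a)$, so $l_{h-1}$ is already costly. Hence no pair is charged twice.

*Counting the charges.* The branches that fix a given set of $h$ features are disjoint. Fewer than $(h+2)/2$ of them, and so at most $\lceil h/2\rceil$, can satisfy (6). Each has $h$ parents. At most $h\lceil h/2\rceil\binom qh$ expansions are therefore charged at depth $h$, and each makes at most $(q-h)C$ evaluations.

We have $(h+1)\lceil h/2\rceil\le2^h\le C^h$. This is immediate for $h=1,2$, and follows from $(h+1)^2\le2^{h+1}$ for $h\ge3$. The number of evaluations charged at depth $h$ is thus at most

$$h\left\lceil\frac h2\right\rceil\binom qh(q-h)\,C\le\frac{h}{h+1}\,B_h.\tag{7}$$

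Adding (5) and (7) and summing over $0\le h\le\kappa$ gives $\Gamma\le\sum_{h=0}^{\kappa}B_h$. ∎
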